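# Load Norms, Completion Time and Throughput with Low Rank Processing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Makespan minimization on unrelated machines is NP-hard to approximate below 3/2 as soon as the matrix of processing times has non-negative rank three. We ask whether hardness begins at the same rank when the objective adds up contributions from all machines or jobs. We study the $\ell_q$ norm of the loads for fixed $q>1$, the total weighted completion time, and the weight of the jobs completed by a common deadline. For the last objective, the algorithm may exceed the deadline by a factor $1+\varepsilon$.

For all three objectives, the threshold moves from three to four. Given a non-negative factorization of rank three, we compute a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(1/\varepsilon,\log L)}$, where $L$ is the input length. No bound on the aspect ratio is needed. At rank four, approximation is NP-hard for some constant $\varepsilon$. Moreover, quasi-polynomial time is unavoidable at rank three: under the Exponential Time Hypothesis, some constant $\varepsilon$ requires time $2^{(\log L)^{2-o(1)}}$.

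The algorithm rests on a drawing of an optimal schedule in the plane. Where many curves cross, jobs can take each other's places. Where few curves cross, there is a small separator.

## 1 Introduction

In scheduling on unrelated machines there are $n$ jobs and $m$ machines, and job $j$ takes time $p_{ij}$ on machine $i$. Bhaskara, Krishnaswamy, Talwar and Wieder [5] proposed to measure the difficulty of an instance by the non-negative rank of the matrix $(p_{ij})$. Rank one is the case of related machines. For the makespan, they gave a quasi-polynomial time approximation scheme (QPTAS) at rank two and proved APX-hardness at rank four. Later work placed rank three on the hard side [9], with a lower bound of 3/2 [18].

The makespan is an unforgiving objective. A reduction only has to force *one* overloaded machine. In the rank four reduction of [5], for example, jobs are kept in place by an induction over all vertices, and a single exception breaks the induction. Such a proof does not show that it is hard to schedule 99% of the jobs well.

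This leads to our question. *At which rank does the difficulty spread from a single machine to a constant fraction of the instance?* We show that this happens at rank four, and that rank three has an intermediate complexity.

### 1.1 Motivation

**Three Resources.** Rank three describes jobs whose running time is a sum of three terms, such as computation, memory access and communication. In such a system one often cares about average delay or overall balance more than about the last machine to finish.

**Rejecting Jobs.** It may be acceptable to turn a few jobs away. If this removes the factor 3/2, then the lower bound says little about the bulk of the workload.

**Eligibility Constraints.** Suppose job $j$ has size $p_j$ and integer demands $(d_1,d_2)$, and can run only on machines whose integer supplies $(s_1,s_2)$ are at least as large. Take the vectors $(\eta G^{d_1},\eta G^{d_2},p_j)$ and $(G^{-s_1},G^{-s_2},1)$, with $\eta$ small and $G$ large. They model this problem in rank three to any accuracy [5, 17]. This includes the case where each job is restricted to an interval of machines.

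### 1.2 Problem Definition

An instance of *rank $D$* gives non-negative rational vectors $\mathbf u_j,\mathbf v_i\in\mathbb Q^D$, and $p_{ij}=\mathbf u_j\cdot\mathbf v_i$. Jobs have weights $w_j>0$. We write $L$ for the length of the input, in which jobs and machines are listed individually. The *load* of a machine is the total processing time of its jobs. We consider three problems.

1. **Load norm.** Assign all jobs so as to minimize the $\ell_q$ norm of the loads. Here $q>1$ is a fixed rational number.
2. **Completion time.** Assign and order all jobs so as to minimize $\sum_j w_jC_j$, where $C_j$ is the time at which $j$ finishes.
3. **Throughput.** Given $T>0$, assign a set of jobs of maximum weight so that all loads are at most $T$.

For throughput, a *$(1+\varepsilon)$-approximation* always means an assignment with loads at most $(1+\varepsilon)T$ and weight at least $1-\varepsilon$ times the optimum for $T$. This convention applies to both the algorithms and the lower bounds.

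### 1.3 Related Work

The rank has been studied for the makespan in [5, 10, 9, 17, 18], and the closing remarks of [5] suggest looking at other scheduling problems. All three of our problems have a PTAS on related machines [12, 7, 8]. The load norm also has one for a constant number of machine types [6].

On unrelated machines the three problems are APX-hard [4, 14, 8]. Recent ratios there are $\sqrt{4/3}$ for the $\ell_2$ norm [15] and $1.3168+\varepsilon$ for completion time [26]. We know of no earlier approximation scheme for any of the three that covers all instances of rank two or three.

We use several existing ideas. Geometric recursion with guessed job counts is the method of [5] for rank two. Cutting an optimal solution along a simple boundary, at a small loss, follows Adamaszek and Wiese [2]. The link between three-dimensional dominance and planarity goes back to Schnyder [23]. We also use linear grouping [13] and Matoušek's separator theorem [19]. Our reductions encode dominance by exponentially growing coordinates, as in [5]. Reductions of size about $2^{\sqrt N}$ are a familiar route to quasi-polynomial lower bounds; see [1].

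### 1.4 Our Results

The following statements hold for each of the three problems.

On the algorithmic side, rank three admits a deterministic $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(1/\varepsilon,\log L)}$ (Theorem 3.2). In particular, if all jobs of a rank three instance fit within makespan $T$, then in this time we can schedule all but $\varepsilon n$ of them within makespan $(1+\varepsilon)T$. Scheduling all of them below $3/2-\varepsilon$ times the optimum is NP-hard [18].

On the hardness side, the rank cannot be raised: at rank four, $(1+\varepsilon)$-approximation is NP-hard for some constant $\varepsilon>0$ (Theorem 2.1). Nor can the scheme be made polynomial, assuming the Exponential Time Hypothesis (ETH). At rank three, some constant $\varepsilon>0$ then rules out time $2^{O((\log L)^{2-\eta})}$ for every $\eta>0$ (Theorem 2.2).

Thus, unless NP has quasi-polynomial time algorithms, four is the smallest rank at which these problems have no QPTAS.

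## 2 Hardness Results

Both lower bounds come from one construction. We first give it in rank four. We then replace the fourth coordinate by differences in scale.

### 2.1 Hardness for Rank Four

**Theorem 2.1.** *For each of the three problems there is an $\varepsilon>0$ such that computing a $(1+\varepsilon)$-approximation in rank four is NP-hard.*

We reduce from a gap version of exact cover, in the spirit of [22]. Let $\mathcal S$ be a family of subsets of $U$. For $F\subseteq\mathcal S$, let $n_F(u)$ count the members of $F$ containing $u$. The *defect* of $F$ is $\sum_{u\in U}|n_F(u)-1|$.

**Lemma 2.1.** *There are constants $k,\gamma>0$ and a polynomial time reduction from 3-CNF formulas with $s$ clauses to families of $N\le s\,\mathrm{polylog}\,s$ sets, with the following properties. Every set has size $k$, every element lies in between $1$ and $k$ sets, and $k$ divides $|U|$. If the formula is satisfiable, some subfamily has defect $0$. Otherwise every subfamily has defect at least $\gamma N$.*

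*Proof.* We use Dinur's PCP theorem of quasi-linear size [11] and the occurrence reduction of [21]. Together they produce a 3-CNF formula with $s\,\mathrm{polylog}\,s$ clauses, in which each variable occurs in at most $d=O(1)$ clauses. It is satisfiable if the input is. Otherwise every assignment violates a constant fraction of its clauses.

Create an element $(c,x,b)$ for each clause $c$, variable $x$ of $c$, and bit $b$. For each variable $x$ and bit $b$, create the set $\{(c,x,b):c\ni x\}$. For each clause $c$ and satisfying assignment $a$ of its variables, create the set $\{(c,x,1-a(x)):x\in c\}$. Let $k=\max(d+1,7)$. Give each variable and each clause its own new elements, and add them to all of its sets to reach size $k$. At least one element is added each time.

A satisfying assignment gives an exact cover. Conversely, given $F$, set each variable according to its set in $F$, choosing arbitrarily unless there is exactly one. Clause $c$ is satisfied if the elements $(c,\cdot,\cdot)$, the new elements of $c$, and the new elements of its variables are all covered exactly once. Each element matters to at most $d$ clauses, so at most $d$ times the defect many clauses are violated. Also, $N$ is linear in the number of clauses. Finally, take $k$ disjoint copies to make $|U|$ divisible by $k$. ∎

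A *wire* is a pair $e=(S,u)$ with $u\in S\in\mathcal S$. There are $kN$ wires. The next lemma labels them. The bound on $Z$ will matter only in Section 2.2.

**Lemma 2.2.** *In polynomial time we can find bijections $y:\mathcal S\to\{1,\dots,N\}$ and $x:U\to\{1,\dots,|U|\}$, an integer $Z=O(\sqrt N)$, and integers $0<B_e<A_e<Z$, with the following property. For distinct wires $e=(S,u)$ and $f=(S',u')$,*
$$A_e\le A_f\text{ and }B_e\le B_f\quad\Longrightarrow\quad y(S)>y(S')\text{ and }x(u)>x(u').$$

*Proof.* We first build a harmonious coloring (compare [20]). Color the sets greedily with $k^2$ colors so that intersecting sets differ. Split the color classes into classes of size at most $\lceil\sqrt N\rceil$, and call the resulting coloring $\alpha$.

Next, color the elements so that two elements differ whenever they lie in sets of the same color. Each element has at most $k^2\lceil\sqrt N\rceil$ conflicts, so this can be done greedily. Call this coloring $\beta$. Both colorings take values in $\{1,\dots,t\}$ for some $t=O(\sqrt N)$.

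The pair $(\alpha(S),\beta(u))$ determines the wire. Indeed, it determines $u$ by the choice of $\beta$, and then $S$ by the choice of $\alpha$.

Number the sets and the elements in nondecreasing order of color. Put $Z=6t$ and
$$A_e=\alpha(S)-2\beta(u)+5t,\qquad B_e=\beta(u)-2\alpha(S)+2t.$$
Then $0<B_e<3t<A_e<Z$. Let $a=\alpha(S)-\alpha(S')$ and $b=\beta(u)-\beta(u')$. The hypothesis says that $a\le2b$ and $b\le2a$. Hence $a,b\ge0$, and if one is zero then so is the other. Since $e\ne f$, both are positive. ∎

Let $M$ be a large integer constant, and let $Y=Z+kN+1$. Each wire has a positive integer *multiplicity* $\mu_e$. For Theorem 2.1 we take $\mu_e=1$, but the analysis below holds for any multiplicities. In the tables, $y=y(S)$ and $x=x(u)$.

**Machines.** Machine $i$ has a *capacity* $b_i$ and a *position* $\boldsymbol\xi_i$.

| Machine | Copies | Capacity | Position |
|---|---|---|---|
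| set $S$ | $1$ | $k$ | $(-y,\ y+\frac12,\ Z+y,\ Z)$ |
| element $u$ | $1$ | $1$ | $(x+\frac12,\ -x,\ Z,\ Z)$ |
| wire $e=(S,u)$ | $\mu_e$ | $1/\mu_e$ | $(x,\ y,\ A_e+\frac12,\ B_e+\frac12)$ |
| spare | $N-\lvert U\rvert/k$ | $k$ | $(0,\ -Y,\ Y,\ Z)$ |

**Jobs.** Job $j$ has a weight $w_j$ and a position $\mathbf a_j$.

| Job | Copies | Weight | Position |
|---|---|---|---|
| set job of $S$ | $1$ | $k$ | $(-y-\frac12,\ -Y,\ Z+y,\ 0)$ |
| left job of $e=(S,u)$ | $M\mu_e$ | $1/(M\mu_e)$ | $(-y,\ y,\ A_e,\ B_e)$ |
| right job of $e=(S,u)$ | $M\mu_e$ | $1/(M\mu_e)$ | $(x,\ -x,\ A_e,\ B_e)$ |

The total weight and the total capacity both equal $W=3kN$.

**Processing Times.** Define
$$\lambda_{ij}=\sum_{d=1}^4M^{2(a_{jd}-\xi_{id})},\qquad t_{ij}=\lambda_{ij}\,\frac{w_j}{b_i}.$$
For completion time and throughput, let $p_{ij}=t_{ij}$ and $T=1+3/M$. In the analysis of these two problems we put $q=2$. For the load norm, let $p_{ij}=s_it_{ij}$, where $s_i$ is a rational number with $b_i\le s_i^q\le(1+1/M)b_i$. Each of the four terms is a job factor times a machine factor, so the instance has rank four.

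We call the following placements *proper*:

- a set job on its own set machine or on a spare machine;
- a left job of $e=(S,u)$ on the machine of $S$ or on a machine of $e$;
- a right job of $e=(S,u)$ on the machine of $u$ or on a machine of $e$.

A job of wire $e$ on a machine of wire $f\neq e$ is *exceptional* if $A_e\le A_f$ and $B_e>B_f$.

**Observation 1.** *In a proper placement, one of the first three coordinates of $\mathbf a_j-\boldsymbol\xi_i$ is $0$ and all other coordinates are at most $-\frac12$. In an exceptional placement, the fourth coordinate is at least $\frac12$. In every other placement, one of the first three coordinates is at least $\frac12$.*

*Proof.* The first two claims are read off the tables. For the third, we name a coordinate in which the job exceeds the machine.

A set job exceeds any other set machine in coordinate 1 or 3. It exceeds element and wire machines in coordinate 3.

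A left job exceeds element and spare machines in coordinate 2, and other set machines in coordinate 1 or 2. A right job exceeds set and spare machines in coordinate 1, and other element machines in coordinate 1 or 2.

Finally, take a job of $e$ on a machine of $f\ne e$, not exceptional. If $A_e>A_f$, use coordinate 3. Otherwise Lemma 2.2 applies, and gives coordinate 2 for a left job and coordinate 1 for a right job. ∎

Thus $1\le\lambda_{ij}\le1+3/M$ for proper placements, and $\lambda_{ij}\ge M$ for all others.

In the rest of this section, $o(\cdot)$ refers to $M\to\infty$, uniformly in the set system and the multiplicities. Depending on the problem, we call a schedule *good* if

- the sum of the $q$-th powers of its loads is at most $(1+o(1))W$;
- its weighted completion time is at most $(\frac23+o(1))W$;
- its loads are at most $1+o(1)$ and its weight is at least $(1-o(1))W$.

We will use the following identity. If jobs of total weight $V$ run on one machine with processing times $w_j/b$, then in any order
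$$\sum_jw_jC_j=\frac{V^2}{2b}+\sum_j\frac{w_j^2}{2b}.\tag{1}$$

**Completeness.** Let $F$ be an exact cover. For $S\in F$, put the set job on the set machine, the left jobs on their wire machines, and the right jobs on their element machines. For $S\notin F$, put the set job on a spare machine of its own, the left jobs on the set machine, and the right jobs on their wire machines. Each wire machine takes $M$ jobs.

Every machine receives weight exactly $b_i$, all of it properly. So the schedule is good for the load norm, and it finishes all jobs by $T$ in the throughput problem. In (1), each set job has $w_j^2/b_i=k$, and each other job has $w_j/b_i\le1/M$. The weighted completion time is therefore at most $(1+3/M)(W+kN+2kN/M)/2=(\frac23+o(1))W$.

It follows that, for a satisfiable formula, every $(1+1/M)$-approximation is good.

**Soundness.** Fix a good schedule. Let $V_i$ be the weight placed properly on machine $i$, and let $R=W-\sum_iV_i$.

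**Lemma 2.3.** *The jobs placed with $\lambda_{ij}\ge M$ have total weight $o(W)$.*

*Proof.* Let $V_i'$ be the weight of such jobs on machine $i$. For the load norm and for throughput, $\sum_ib_i(MV_i'/b_i)^q=O(W)$. For completion time, (1) gives $\sum_ib_iM(V_i'/b_i)^2=O(W)$. Since $\sum_ib_i=W$, Jensen's inequality yields $\sum_iV'_i=O(W/\sqrt M)$ in each case. ∎

In rank four, this shows that $R=o(W)$.

**Lemma 2.4.** *Suppose $R=o(W)$. Let $F$ consist of the sets whose set job is on its own set machine. Then $F$ has defect $o(W)$.*

*Proof.* We first claim that
$$\sum_ib_i(V_i/b_i)^q\le(1+o(1))W.$$
For the load norm and for throughput, this holds because $\lambda_{ij}\ge1$ in proper placements. For completion time, the properly placed set jobs have weight at least $kN-R$. By (1), the objective is at least $\frac12\sum_iV_i^2/b_i+\frac12(kN-R)$. The claim follows because $kN=W/3$.

Let $g(z)=z^q-1-q(z-1)$, which is non-negative for $z\ge0$. By the claim, $\sum_ib_i\,g(V_i/b_i)\le o(W)+qR=o(W)$. By strict convexity, for every $\eta>0$ there is $c_\eta>0$ such that $g(z)\ge c_\eta|z-1|$ whenever $|z-1|\ge\eta$. Hence
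$$I:=\sum_i|V_i-b_i|\le\eta W+o(W)/c_\eta.$$
As $\eta$ is arbitrary, $I=o(W)$.

For a wire $e=(S,u)$, let $l_e\in[0,1]$ be the weight of its left jobs on the machine of $S$. Let $r_e$ be the weight of its right jobs on the machine of $u$. Let $z_S$ be $1$ if $S\in F$ and $0$ otherwise. We consider three kinds of machines.

- For a set, $V_S=kz_S+\sum_{u\in S}l_{(S,u)}$. Hence $\sum_{u\in S}|l_{(S,u)}-(1-z_S)|=|V_S-k|$.
- For an element, $V_u=\sum_{S\ni u}r_{(S,u)}$.
- The machines of wire $e$ have total capacity $1$. Their proper weight is $2-l_e-r_e$, less the weight of the jobs of $e$ that are not properly placed. Hence $\sum_e|l_e+r_e-1|$ is at most $R$ plus the contribution of the wire machines to $I$.

Now $|z_S-r_e|\le|l_e-(1-z_S)|+|l_e+r_e-1|$. Therefore
$$\sum_u|n_F(u)-1|\le\sum_u|V_u-1|+\sum_{e=(S,u)}|z_S-r_e|\le I+R=o(W).\qquad∎$$

Choose the constant $M$ so that this defect is below $\gamma N$, and let $\varepsilon=1/M$. Given a $(1+\varepsilon)$-approximation, we read off $F$. Its defect is below $\gamma N$ exactly when the formula is satisfiable. With $\mu_e=1$ the instance has polynomial size, and Theorem 2.1 follows.

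### 2.2 No PTAS for Rank Three under ETH

ETH implies that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [16].

**Theorem 2.2.** *Assume ETH. For each of the three problems there is an $\varepsilon>0$ such that, for every $\eta>0$, no algorithm computes a $(1+\varepsilon)$-approximation in rank three in time $2^{O((\log L)^{2-\eta})}$.*

The fourth coordinate served only to forbid exceptional placements. We now forbid them in another way: the machines of $f$ will be too small to hold even one job of $e$.

*Proof.* Delete the fourth term of $\lambda_{ij}$, and set
$$\mu_e=M^{\kappa(A_e-B_e)},\qquad\kappa=2+\lceil2/(q-1)\rceil.$$
The instance now has rank three. By Observation 1, proper placements still have $1\le\lambda_{ij}\le1+3/M$. So completeness and Lemmas 2.3 and 2.4 remain valid. Placements that are neither proper nor exceptional still have $\lambda_{ij}\ge M$. To get $R=o(W)$, it suffices to bound the weight placed exceptionally.

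Let a job $j$ of wire $e$ be placed exceptionally on a machine $i$ of wire $f$. Put $h=A_f-A_e\ge0$. The third coordinate gives $\lambda_{ij}\ge M^{-2h-1}$. Since $B_e>B_f$, we have $(A_f-B_f)-(A_e-B_e)\ge h+1$. Therefore $w_j/b_i\ge M^{\kappa(h+1)-1}$, and
$$t_{ij}\ge M^{(\kappa-2)(h+1)}\ge M,\qquad b_it_{ij}^q=w_j\lambda_{ij}t_{ij}^{q-1}\ge w_jM^{-2h-1}M^{2(h+1)}=Mw_j.$$
For throughput, a good schedule has no such placement. For the other two problems, the job contributes at least $Mw_j$ to the sum of $q$-th powers or to the weighted completion time. So exceptional placements have total weight $O(W/M)$.

As before, for a suitable constant $M$, a $(1+1/M)$-approximation decides satisfiability. We have $\mu_e\le M^{\kappa Z}=2^{O(\sqrt N)}$, and all numbers have $O(N)$ bits. Hence the instance has length $L=2^{O(\sqrt N)}$ and can be built in time $2^{O(\sqrt N)}$. We may assume $\eta\le1$. The supposed algorithm then decides the formula in time $2^{O(N^{1-\eta/2})}$. Since $N\le s\,\mathrm{polylog}\,s$, this contradicts ETH. ∎

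## 3 Algorithmic Results

The three schemes follow from one theorem. It says that in rank three we can compete with any schedule, under any monotone cost, if we may leave out a small fraction of the jobs.

Let each job have a *color* $\chi(j)\in\{1,\dots,K\}$ and an integer *value* $\pi_j\in[1,\Pi]$. Let each machine have a cost function $f_i$, defined on multisets of pairs (time, color) and computable in polynomial time. We require that $f_i$ does not decrease when a pair is added or a time is increased. For a partial assignment $\sigma$ of jobs to machines, let $\pi(\sigma)$ be the total value of the assigned jobs, and let
$$\mathrm{cost}_s(\sigma)=\sum_if_i\big(\{(s\,p_{ij},\chi(j)):\sigma(j)=i\}\big).$$

**Theorem 3.1.** *Suppose we are given such an instance of rank three with all $p_{ij}\ge p_0>0$, and parameters $\rho\ge1$ and $\varepsilon,\delta\in(0,1)$. In time $2^{\mathrm{poly}(K,1/\varepsilon,1/\delta,\log(\rho\Pi L))}$ we can compute a list of partial assignments with the following property. For every partial assignment $\sigma^*$ that uses only pairs with $p_{ij}\le\rho p_0$, the list contains a $\sigma$ with*
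$$\pi(\sigma)\ge(1-\delta)\pi(\sigma^*)\qquad\text{and}\qquad\mathrm{cost}_1(\sigma)\le\mathrm{cost}_{1+\varepsilon}(\sigma^*).$$

We prove this in Section 4. Here we deduce the main algorithmic result.

**Theorem 3.2.** *In rank three, each of the three problems has a deterministic $(1+\varepsilon)$-approximation with running time $2^{\mathrm{poly}(1/\varepsilon,\log L)}$. For the load norm, the polynomial depends on $q$.*

It suffices to achieve $1+O(\varepsilon)$, and we assume that $1/\varepsilon\ge2$ is an integer. In each application below, $K$, $1/\delta$, $\log\rho$ and $\log\Pi$ are polynomial in $1/\varepsilon$ and $\log n$, which gives the running time. Irrational powers are rounded to polynomially many bits, and the error is absorbed in $\varepsilon$.

### 3.1 Throughput

Delete the jobs with $\min_ip_{ij}>T$. Put each job with $\min_ip_{ij}\le\varepsilon T/n$ on its fastest machine, which adds at most $\varepsilon T$ to any load.

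Let $w$ be the largest weight among the remaining jobs, so that $w\le\mathrm{OPT}$. Set $\pi_j=\lfloor nw_j/(\varepsilon w)\rfloor$ and delete the jobs of value $0$. This rounding loses weight at most $\varepsilon w$.

Let $f_i$ be $0$ if the times sum to at most $(1+\varepsilon)T$, and $1$ otherwise. Apply Theorem 3.1 with one color, $p_0=\varepsilon T/n$, $\rho=n/\varepsilon$ and $\delta=\varepsilon$. Take the most valuable assignment of cost $0$ in the list. Together with the jobs placed earlier, it has loads at most $(1+2\varepsilon)T$ and weight at least $(1-2\varepsilon)\mathrm{OPT}$.

### 3.2 Load Norms

Now the jobs that are left out must be put back. We choose their values so that this is cheap.

Compute a constant factor approximation $\sigma_0$ [3]. If its norm is zero, we are done. Otherwise, scale the times so that its norm lies in $[\frac12,1]$. Then $\Omega(1)\le\mathrm{OPT}\le1$.

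If $\sigma_0$ puts $j$ on a machine $i$ of load $h_i$, define the *share* of $j$ as $s_j=p_{ij}h_i^{q-1}$. The shares sum to at most $1$. The restriction of $\sigma_0$ to a set $J$ of jobs has norm at most $(\sum_{j\in J}s_j)^{1/q}$. Put $\pi_j=\lfloor ns_j\rfloor+1$, so that
$$s_j\le\pi_j/n\qquad\text{and}\qquad\sum_j\pi_j\le2n.\tag{2}$$

Jobs with $\min_ip_{ij}\le\varepsilon/n$ go to their fastest machines, which adds at most $\varepsilon$ to the norm. For the others, let $f_i$ be the $q$-th power of the total time. Apply Theorem 3.1 with one color, $p_0=\varepsilon/n$, $\rho=n/\varepsilon$ and $\delta=\varepsilon^q/2$.

Take the cheapest listed assignment that omits at most a $\delta$ fraction of the value. Its norm is at most $(1+\varepsilon)\mathrm{OPT}$. By (2), the omitted jobs have total share at most $\varepsilon^q$. We place them as in $\sigma_0$. By the triangle inequality, the final norm is at most $(1+\varepsilon)\mathrm{OPT}+2\varepsilon$.

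### 3.3 Weighted Completion Time

Here a standard merging argument replaces the triangle inequality.

**Lemma 3.1.** *Suppose two disjoint sets of jobs have schedules of costs $c$ and $c'$. For any $\eta>0$, we can schedule their union at cost at most $(1+\eta)c+(1+1/\eta)c'$.*

*Proof.* Keep every job on its machine. Give it the deadline $(1+\eta)C_j$ if it is in the first set, and $(1+1/\eta)C_j$ otherwise. On each machine, the work due by time $t$ is at most $t/(1+\eta)+t\eta/(1+\eta)=t$. So running the jobs in order of deadline meets all deadlines. ∎

Compute a constant factor approximation $\sigma_0$ [24]. As above, we may assume its cost lies in $[\frac12,1]$. The share of $j$ is now $s_j=w_jC_j(\sigma_0)$. Define $\pi_j$ as before, so that (2) holds. The restriction of $\sigma_0$ to any set of jobs costs at most their total share.

**Step 1. Tiny jobs.** Set aside the jobs with $w_j\min_ip_{ij}\le\varepsilon^2/n^2$. Run them on their fastest machines, shortest first. Each finishes within $n$ times its own length, so this schedule costs at most $\varepsilon^2$.

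**Step 2. Separating the weights.** We split the instance by scale, as is common for this objective (compare [25]). Let $G=n^2/\varepsilon$, and put job $j$ in class $\lfloor\log_Gw_j\rfloor$. For some residue modulo $1/\varepsilon^2$, the classes with that residue have total share at most $\varepsilon^2$. Set their jobs aside as well.

The runs of classes between the removed ones form *groups*. Weights within a group differ by a factor at most $G^{1/\varepsilon^2}$. Weights in different groups differ by a factor more than $G$. The optimal costs of the groups sum to at most $\mathrm{OPT}\le1$.

**Step 3. Solving a group.** Suppose its weights lie in $[w,wG^{1/\varepsilon^2}]$. All its processing times are at least $p_0=\varepsilon^2/(n^2wG^{1/\varepsilon^2})$. Its optimal schedule uses only times at most $1/w$, so we can take $\rho=n^2G^{1/\varepsilon^2}/\varepsilon^2$.

Round the weights up to powers of $1+\varepsilon$ and use them as colors. Let $f_i$ be the optimal weighted completion time on one machine, found by sorting by time over weight. Apply Theorem 3.1 with $\delta=\varepsilon^2$. We obtain a schedule that omits at most a $\delta$ fraction of the group's value and costs at most $(1+\varepsilon)^2$ times the group's optimum.

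**Step 4. Combining.** On every machine, run the groups from heaviest to lightest. Each group's schedule costs at most $4$, so a scheduled job $j'$ takes time at most $4/w_{j'}$. It therefore adds at most $4/G$ to the cost of any job in a lighter group. Over all pairs of jobs, the increase is at most $4\varepsilon$.

By (2), the jobs left out in Steps 2 and 3 have total share at most $3\varepsilon^2$. Schedule them as in $\sigma_0$, and merge them with the tiny jobs by Lemma 3.1 with $\eta=1$. The result costs at most $8\varepsilon^2$. Merge it with the main schedule using $\eta=\varepsilon$. The final cost is at most $(1+\varepsilon)^3\mathrm{OPT}+O(\varepsilon)$. Since $\mathrm{OPT}=\Omega(1)$, this proves Theorem 3.2.

## 4 The General Rank Three Problem

We now prove Theorem 3.1.

**Notation.** Inequalities, minima and maxima of vectors are taken coordinatewise. We write $\mathbf 1=(1,1,1)$, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the unit vectors. Let $\theta=1+\varepsilon/8$, so that $\theta^4\le1+\varepsilon$. Let
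$$H=\big\lceil\log_\theta\big(6\rho/(\theta-1)\big)\big\rceil.$$
A quantity is *small* if it is bounded by a polynomial in $K$, $1/\varepsilon$, $1/\delta$ and $\log(\rho\Pi L)$. Thus $H$ is small.

**Canonical Instances.** Scale so that $p_0=1$. Replace zero entries of the vectors by positive numbers so tiny that no $p_{ij}$ grows by more than $\theta-1$. Then round all entries up to powers of $\theta$.

Each processing time grows by a factor between $1$ and $\theta^3$. It therefore suffices to find $\sigma$ with $\pi(\sigma)\ge(1-\delta)\pi(\sigma^*)$ and $\mathrm{cost}_1(\sigma)\le\mathrm{cost}_\theta(\sigma^*)$ in the rounded instance. There, $\sigma^*$ uses only times at most $2\rho$.

Write $u_{jd}=\theta^{a_{jd}}$ and $v_{id}=\theta^{-\xi_{id}}$, with $\mathbf a_j,\boldsymbol\xi_i\in\mathbb Z^3$. For $\mathbf z\in\mathbb Z^3$, define
$$P_i(\mathbf z)=\sum_{d=1}^3\theta^{z_d-\xi_{id}}.$$
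This function is monotone, and $p_{ij}=P_i(\mathbf a_j)$.

**Outline of the algorithm.** We draw each job of $\sigma^*$ as a plane curve that joins the job to its machine. The jobs whose curves cross one given curve can be rounded to a small number of types (Section 4.1). After removing a few such collections, the other curves cross rarely, and a simple region separates them (Section 4.2). The algorithm guesses the region and the number of jobs of each type that pass between the two sides, and then recurses (Section 4.3). The drawing is used only in the analysis.

### 4.1 Drawing a Schedule

Fix $\sigma^*$. For a job $j$ with $\sigma^*(j)=i$, define
$$g_j=\max_d(a_{jd}-\xi_{id}),\qquad\mathbf c_j=\boldsymbol\xi_i+g_j\mathbf 1,\qquad\mathbf b_j=\max(\mathbf a_j,\ \mathbf c_j-H\mathbf 1).$$
Then $\mathbf a_j\le\mathbf b_j\le\mathbf c_j\le\mathbf b_j+H\mathbf 1$. Since $\theta^{g_j}\le p_{ij}$, we have
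$$P_i(\mathbf b_j)\le p_{ij}+3\theta^{g_j-H}\le\theta\,p_{ij}.\tag{3}$$
So any job of the same color that lies below $\mathbf b_j$ can take the place of $j$.

The points $\mathbf a_j$ and $\mathbf c_j$ agree in some coordinate. Let $\Gamma_j$ be the lattice path from $\mathbf a_j$ to $\mathbf c_j$ that raises the other two coordinates, one after the other. Its points form a chain under $\le$.

Project along $\mathbf 1$ by the map
$$\varphi(\mathbf z)=(z_2-z_3,\ z_3-z_1,\ z_1-z_2).$$
Its image is $\Lambda=\{\mathbf y\in\mathbb Z^3:y_1+y_2+y_3=0\}$. Join two points of $\Lambda$ if they differ by $\mathbf e_d-\mathbf e_{d'}$ for some $d\ne d'$. This gives the triangular lattice, which is a planar graph.

The *shadow* of $j$ is the path $\varphi(\Gamma_j)$. It runs from the *job point* $\varphi(\mathbf a_j)$ to the *machine point* $\varphi(\boldsymbol\xi_i)=\varphi(\mathbf c_j)$. When two shadows meet, the paths above them are close.

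**Lemma 4.1.** *If $\mathbf z\in\Gamma_j$ and $\mathbf z+h\mathbf 1\in\Gamma_{j'}$, then $|h|\le H$.*

*Proof.* By symmetry, assume $h\ge0$. Let $i'=\sigma^*(j')$. Since $\mathbf a_j\le\mathbf z\le\mathbf c_{j'}-h\mathbf 1$,
$$1\le p_{i'j}\le P_{i'}(\mathbf c_{j'}-h\mathbf 1)=3\theta^{g_{j'}-h}\le6\rho\,\theta^{-h}.\qquad∎$$

A *bundle* is a set of jobs of $\sigma^*$ whose shadows all meet the shadow of one job. A *type* is a pair consisting of a point of $\mathbb Z^3$ and a color. Let
$$Q=\big\lceil(4/\delta)\,K(3H+1)^3(1+\log_2\Pi)\big\rceil,$$
which is small.

**Lemma 4.2.** *Every bundle $X$ has a subset $X'$ with $\pi(X')\ge(1-\delta/2)\pi(X)$, a color-preserving injection $\psi:X'\to X$, and points $\mathbf z_j\in\mathbb Z^3$ with*
$$\mathbf a_j\le\mathbf z_j\le\mathbf b_{\psi(j)}\qquad(j\in X'),$$
*such that there are at most $Q$ distinct types $(\mathbf z_j,\chi(j))$.*

*Proof.* Let all the shadows meet that of $j_0$. For $j\in X$, choose $\mathbf y_j\in\Gamma_{j_0}$ and $\mathbf y'_j\in\Gamma_j$ with the same projection. Put $\mathbf m_j=\min(\mathbf y_j',\mathbf b_j)$. Then
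$$\mathbf a_j\le\mathbf m_j\le\mathbf b_j\qquad\text{and}\qquad\mathbf y'_j-H\mathbf 1\le\mathbf m_j\le\mathbf y'_j.$$
By Lemma 4.1, the offset $\mathbf m_j-\mathbf y_j$ lies in $\{-2H,\dots,H\}^3$.

Divide $X$ into classes according to this offset, the color, and $\lfloor\log_2\pi_j\rfloor$. Within a class, the points $\mathbf m_j$ lie on one translate of $\Gamma_{j_0}$. We can therefore number its jobs $1,\dots,\nu$ so that $\mathbf m_1\le\dots\le\mathbf m_\nu$.

We now apply linear grouping. Let $g=\lfloor\delta\nu/4\rfloor+1$. Keep the jobs $j\le\nu-g+1$, and set $\psi(j)=j+g-1$. The interval $[j,\psi(j)]$ contains a multiple $t$ of $g$. Set $\mathbf z_j=\mathbf m_t$. Then
$$\mathbf a_j\le\mathbf m_j\le\mathbf z_j\le\mathbf m_{\psi(j)}\le\mathbf b_{\psi(j)}.$$

The class uses at most $\nu/g<4/\delta$ types. It loses at most $\delta\nu/4$ jobs. Its values differ by at most a factor $2$, so it loses at most a $\delta/2$ fraction of its value. ∎

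### 4.2 Separating the Remaining Jobs

A *string graph* is the intersection graph of a family of curves in the plane. Equivalently, it is the intersection graph of a family of connected vertex sets in a planar graph.

**Lemma 4.3 (Matoušek [19]).** *The vertices of a string graph with $E\ge2$ edges can be partitioned into a separator of size $O(\sqrt E\log E)$ and two sides, such that no edge joins the sides and each side has at most $2/3$ of the vertices.*

For $E<2$, a separator of constant size trivially exists.

The algorithm must be able to guess the two sides, so they need a short description. Partition $\mathbb Z$ into at most $18r+1$ intervals. A *cell* is a nonempty set $\Lambda\cap(I_1\times I_2\times I_3)$, where each $I_d$ is one of the intervals. An *$r$-region* is a union of cells of one such partition.

Every cell is connected in the triangular lattice. Indeed, if $\mathbf y\neq\mathbf y'$ lie in a cell, there are $d,d'$ with $y_d<y'_d$ and $y_{d'}>y'_{d'}$. The neighbor $\mathbf y+\mathbf e_d-\mathbf e_{d'}$ lies in the cell and is closer to $\mathbf y'$.

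**Lemma 4.4.** *There is an absolute constant $C$ with the following property. Let $X$ be a nonempty set of jobs of $\sigma^*$ with total value $W$, let $r$ be a positive integer, and put $\eta=C\log(2W)/\sqrt r$. Then $X$ can be partitioned into at most $r$ bundles and three sets $X_0,X_1,X_2$, such that*

1. *$\pi(X_0)\le\eta W$;*
2. *$\pi(X_1),\pi(X_2)\le(\frac23+\eta)W$;*
3. *some $r$-region contains every shadow of $X_1$ and is disjoint from every shadow of $X_2$.*

*Proof.* **Removing bundles.** Suppose the shadow of some remaining job meets the shadows of remaining jobs of total value more than $W/r$, counting the job itself. Remove these jobs as a bundle, and repeat. This happens fewer than $r$ times. Let $Y$ be the set of jobs left. If $Y$ is empty, we are done. Otherwise $W/r\ge1$.

**Choosing the cells.** A shadow consists of two segments, possibly single points. Along each segment, one coordinate is constant and the other two run through intervals of integers. The ends of the segments are the *corners* of the shadow, and there are at most three of them.

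For each $j\in Y$, put mass $\pi_j$ on each of the at most nine integers that occur as coordinates of its corners. Scan the integers in increasing order. Whenever the accumulated mass exceeds $W/r$, make the current integer a singleton interval and reset the count. The singletons and the gaps around them form at most $18r+1$ intervals. Every interval that is not a singleton has mass at most $W/r$.

**Counting neighbors.** Call two jobs of $Y$ *neighbors* if their shadows meet a common cell. We claim that the neighbors of any job $j$, including $j$, have total value at most $10W/r$. Those whose shadows meet the shadow of $j$ account for at most $W/r$.

For the others, we first show that two disjoint segments have disjoint ranges in some coordinate. Suppose that their ranges intersect in every coordinate. If they are constant in different coordinates, the point of $\Lambda$ with these two constant values lies on both. If they are constant in the same coordinate, they lie on one line and overlap. In both cases the segments meet.

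Now let two disjoint segments meet the cell given by $I_1,I_2,I_3$, and let their ranges be disjoint in coordinate $d$. Both ranges meet $I_d$. Hence $I_d$ is not a singleton, and it contains an end of each range. So both jobs have put mass on $I_d$. Job $j$ puts mass on at most nine intervals, so neighbors of this kind have value at most $9W/r$. This proves the claim.

**Applying the separator.** Fix one point in each cell. For $j\in Y$, the union of the cells met by its shadow is connected. Choose a finite connected subset of this union that contains the fixed points of these cells. Two such subsets intersect exactly when their jobs are neighbors.

Take $\pi_j$ copies of the subset of $j$. We obtain a string graph with at most $W$ vertices and at most $5W^2/r$ edges. For a suitable $C$, Lemma 4.3 gives a separator of size at most $\eta W$.

The copies of a job are pairwise adjacent, so they do not occur on both sides. Let $X_1$ and $X_2$ be the jobs with a copy on the first and on the second side. Let $X_0$ be the jobs with all their copies in the separator. Properties 1 and 2 follow. No cell meets both a shadow of $X_1$ and a shadow of $X_2$. So the union of the cells met by the shadows of $X_1$ satisfies property 3. ∎

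### 4.3 Recursive Partitioning

**Sub-instances.** Let $U$ be a set of jobs and machines. A *plan* for $U$ makes two kinds of choices.

- Each job $j\in U$ is either omitted or given a type $(\mathbf z,\chi(j))$ with $\mathbf z\ge\mathbf a_j$.
- Each machine $i\in U$ is given a multiset of types, called its *slots*.

The *value* of the plan is the total value of the jobs that are not omitted. Its *cost* is the sum, over the machines $i\in U$, of $f_i$ applied to the pairs $(P_i(\mathbf z),\chi)$ for the slots $(\mathbf z,\chi)$ of $i$. Its *balance* records, for each type, the number of slots minus the number of jobs of that type.

Given a plan for the whole instance with balance zero, we match jobs to slots of the same type. This yields a partial assignment with the same value and no larger cost.

Let $\tau=\lceil\log_{4/3}(n\Pi)\rceil+1$. Let $r$ be the least integer with
$$C\log(2n\Pi)/\sqrt r\le\delta/(12\tau),$$
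and let $Q^*=\tau rQ$. These three numbers are small. A balance is *sparse* if it has at most $Q^*$ nonzero entries, all in $[-n,n]$. A region *splits* $U$ into the jobs and machines whose points lie in the region, and the rest.

**Lemma 4.5.** *There is a plan for the whole instance with balance zero, at most $n$ slots, value at least $(1-\delta)\pi(\sigma^*)$, and cost at most $\mathrm{cost}_\theta(\sigma^*)$. There is also a binary tree of depth at most $\tau$, obtained by repeatedly splitting the instance by $r$-regions, such that*

1. *the restriction of the plan to any node has a sparse balance;*
2. *the restriction to any leaf uses at most $Q^*$ types.*

*Proof.* With each node $U$ we keep a set $X$ of *open* jobs. We maintain that $j\in U$ and $\sigma^*(j)\in U$ for every open job $j$. At the root, all jobs of $\sigma^*$ are open. A node without open jobs is a leaf.

At any other node, apply Lemma 4.4 to $X$, and apply Lemma 4.2 to each of the bundles. For every job $j$ kept by Lemma 4.2, give $j$ the type $(\mathbf z_j,\chi(j))$, and give machine $\sigma^*(\psi(j))$ one slot of this type. Both the job and the machine belong to $U$.

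Then split $U$ by the region of Lemma 4.4, and let $X_1$ and $X_2$ be the open jobs of the two children. A shadow contains both its job point and its machine point, so the invariant is preserved. Jobs that never receive a type are omitted.

*Depth.* We have $\eta\le1/12$, so a child has at most $3/4$ of the open value of its parent. At depth $\tau$ the open value is below $1$, and no job is open.

*Value.* The open sets at any one depth are disjoint. So the sets $X_0$ have total value at most $\tau\cdot\frac{\delta}{12\tau}\pi(\sigma^*)$. All bundles in the tree are disjoint, so Lemma 4.2 loses at most $\frac\delta2\pi(\sigma^*)$ in total. Every other job of $\sigma^*$ receives a type.

*Cost.* The slots of machine $i$ correspond to distinct jobs $\psi(j)$ that $\sigma^*$ assigns to $i$. Each slot has the color of its job. By (3), its time is at most $\theta$ times that job's time. The cost bound follows from the monotonicity of $f_i$.

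*Balance.* Typed jobs and slots are created in pairs, so the total balance is zero and there are at most $n$ slots. Consider a node $U$. A pair created at $U$ or below it lies inside $U$ and cancels. A pair created at a node that is neither above nor below $U$ does not touch $U$. Only pairs created at proper ancestors remain, and they use at most $\tau rQ$ types. At a leaf, these are the only pairs that touch $U$ at all. ∎

**The algorithm.** The procedure $\mathrm{Solve}(U,\beta,v,h)$ looks for a plan for $U$ with sparse balance $\beta$ and value $v$, at depth $h$. It returns the cheapest of the following candidates, and fails if there are none.

1. For every set of at most $Q^*$ types, take the cheapest plan with balance $\beta$ and value $v$ that uses only these types and at most $n$ slots of each. It is found by a dynamic program over the jobs and machines of $U$. The state consists of the value so far and the numbers of jobs and slots of each type so far.
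2. If $h<\tau$, try every split of $U$ into $U_1,U_2$ by an $r$-region. Try all sparse $\beta_1,\beta_2$ with sum $\beta$, and all non-negative integers $v_1,v_2$ with sum $v$. Take the union of $\mathrm{Solve}(U_1,\beta_1,v_1,h+1)$ and $\mathrm{Solve}(U_2,\beta_2,v_2,h+1)$, if both succeed.

We run the procedure on the whole instance with $\beta=0$ and $h=0$, for each $v\in\{0,\dots,n\Pi\}$. The resulting partial assignments form the list.

Consider a node of the tree in Lemma 4.5, together with the balance and value of the restricted plan. The corresponding call returns a plan that costs no more than this restriction. For a leaf, this holds by step 1. For an internal node, it follows by induction from step 2. At the root we obtain the assignment required by Theorem 3.1.

**Running time.** The points $\mathbf a_j$, $\boldsymbol\xi_i$, and all possible $\mathbf c_j$ have coordinates bounded by $\mathrm{poly}(L,1/\varepsilon)$ in absolute value. We therefore need only types and interval endpoints in a range of this size.

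The number of types is $K\cdot\mathrm{poly}(L,1/\varepsilon)$. The number of regions is at most $\mathrm{poly}(L,1/\varepsilon)^{18r}\,2^{(18r+1)^3}$. The dynamic program in step 1 has $(n\Pi+1)(n+1)^{2Q^*}$ states per stage. So both the work in one call and its number of recursive calls are at most $2^S$, for some small $S$. The recursion has depth $\tau$, so the total time is $2^{O(\tau S)}$. This proves Theorem 3.1.

## 5 Open Problems

Under ETH, the logarithm of the best running time at rank three lies between $(\log L)^{2-o(1)}$ and a larger power of $\log L$. We have not optimized this power, and its true value is open. Our lower bounds do not apply to rank two, where the three problems may have a PTAS. Theorem 2.2 uses weights of many scales, so throughput with unit weights may have a PTAS even at rank three. Finally, our drawing needs a non-negative factorization. We do not know whether the scheme extends to non-negative matrices of ordinary rank three.

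## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

[2] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *FOCS*, 2013.

[3] Y. Azar and A. Epstein. Convex programming for scheduling unrelated parallel machines. In *STOC*, 2005.

[4] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger. All-norm approximation algorithms. *J. Algorithms*, 52(2), 2004.

[5] A. Bhaskara, R. Krishnaswamy, K. Talwar, and U. Wieder. Minimum makespan scheduling with low rank processing times. In *SODA*, pages 937–947, 2013.

[6] V. Bonifaci and A. Wiese. Scheduling unrelated machines of few different types. arXiv:1205.0974, 2012.

[7] C. Chekuri and S. Khanna. A PTAS for minimizing weighted completion time on uniformly related machines. In *ICALP*, 2001.

[8] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 35(3), 2005.

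[9] L. Chen, D. Marx, D. Ye, and G. Zhang. Parameterized and approximation results for scheduling with a low rank processing time matrix. In *STACS*, 2017.

[10] L. Chen, D. Ye, and G. Zhang. An improved lower bound for rank four scheduling. *Oper. Res. Lett.*, 42(5), 2014.

[11] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[12] L. Epstein and J. Sgall. Approximation schemes for scheduling on uniformly related and identical parallel machines. *Algorithmica*, 39(1), 2004.

[13] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4), 1981.

[14] H. Hoogeveen, P. Schuurman, and G. J. Woeginger. Non-approximability results for scheduling problems with minsum criteria. *INFORMS J. Comput.*, 13(2), 2001.

[15] S. Im and S. Li. Improved approximations for unrelated machine scheduling. In *SODA*, 2023.

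[16] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[17] M. Maack and K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. In *STACS*, 2020.

[18] M. Maack, S. Pukrop, and A. Rodriguez Rasmussen. (In-)approximability results for interval, resource restricted, and low rank scheduling. In *ESA*, 2022. arXiv:2203.06171.

[19] J. Matoušek. Near-optimal separators in string graphs. *Combin. Probab. Comput.*, 23(1), 2014. arXiv:1302.6482.

[20] C. McDiarmid and X. Luo. Upper bounds for harmonious colorings. *J. Graph Theory*, 15(6), 1991.

[21] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[22] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 4, 1994.

[23] W. Schnyder. Planar graphs and poset dimension. *Order*, 5, 1989.

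[24] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *J. ACM*, 48(2), 2001.

[25] M. Skutella and G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. *Math. Oper. Res.*, 25(1), 2000.

[26] W. Tong and Y. Xu. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\varepsilon)$-approximation. arXiv:2608.15496, 2026.
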